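# A Boltzmann Kernel for Universal Denoising: How Channel Capacity Sets the Learnable Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal denoisers can match the best sliding-window rule on every sequence, yet the known bounds on their regret differ exponentially in the window size. We approach this gap through the Boltzmann kernel, which expresses the best local, translation-equivariant denoiser as a weighted vote among clean patches. Noise lets this kernel be compressed into a small dictionary. We deduce that $n$ noisy symbols suffice to compete with windows of up to $(\log n)/C$ sites, where $C$ is the Shannon capacity of the noise, and that this threshold is sharp. For a window of $w$ sites and large $n$, we show that the minimax regret is $A^{w/2}e^{o(w)}/\sqrt n$, with an explicit single-letter constant $A$. Both results hold for every channel of full row rank and every non-trivial loss. We further obtain the exact regret exponent for uniform corruption over a range of intermediate sample sizes.

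## 1 Introduction

A sequence corrupted by a known memoryless channel can be denoised without any model of the sequence. The discrete universal denoiser (DUDE) of Weissman et al. [1] matches the best rule with a window of $w=2k+1$ symbols, up to a regret $O(\sqrt{k|\mathcal Z|^{2k}/n})$, where $\mathcal Z$ is the noisy alphabet (see also [2, Theorem 1]). This guarantee ends near $w=\log n/\log|\mathcal Z|$. Viswanathan and Ordentlich [3] proved a lower bound of order $c^k/\sqrt n$, with $c$ depending on the channel and the loss. Together these results fix the dependence on $n$, but not on the window. Later work treats the choice of $k$ [4] and neural denoisers [5]. To our knowledge, the following question has remained open:

> *How large a window can a universal denoiser compete with, and how fast does its regret grow with that window?*

Our starting point is the analysis of discrete diffusion by Bechara et al. [6], which builds on Kamb and Ganguli [7]. They show that the best local, translation-equivariant denoiser is a *Boltzmann kernel* over the pooled clean patches. A sliding-window rule is exactly a local, equivariant map, so the benchmark of universal denoising is such a kernel. The identity also has an ancestor in compound decision theory [8, 9].

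This changes what has to be learned. A table indexed by noisy windows has $|\mathcal Z|^w$ entries. A kernel is specified by a list of patches, and the list can be shortened. Our contributions are as follows:

- We prove that the largest learnable window has $(1+o(1))(\log n)/C$ sites, for any window shape and in any dimension (Section 2).
- We determine the best constant $c$ in the rate $c^k/\sqrt n$ and show that it does not depend on the loss (Section 3).
- For uniform corruption, we find the exact regret exponent above an explicit sample size (Section 4).

## 2 An analytical expression for the learnable window

A clean signal $x\in\mathcal X^\Gamma$ is indexed by an abelian group $\Gamma$ of order $n$, such as a cycle or a circularly padded image. Each symbol passes independently through a known channel $W(z|x)$, giving $Z\in\mathcal Z^\Gamma$. Reconstructions are scored by a loss $\Lambda:\mathcal X\times\hat{\mathcal X}\to[0,1]$. All alphabets are finite, $K=|\mathcal X|$, and logarithms are natural.

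As in [1], the rows of $W$ are linearly independent. We discard outputs that never occur, fix a matrix $H$ with $WH=I$, and put $\kappa=\max_z\sum_x|H(z,x)|$. We assume the loss is *non-trivial*: no map $s:\mathcal Z\to\hat{\mathcal X}$ satisfies $\Lambda(x,s(z))=\min_a\Lambda(x,a)$ whenever $W(z|x)>0$. If such a map exists, it is optimal on every signal.

A window is a set $N\subseteq\Gamma$ containing $0$, with $w=|N|$ sites. Let $\mu_x$ be the empirical distribution of the $n$ patches $x_{i+N}$, and let $W^w$ be the product channel. For a rule $f:\mathcal Z^N\to\hat{\mathcal X}$ and a signed measure $\mu$ on patches, define

$$
\ell_\mu(f)=\sum_{u,z}\mu(u)\,W^w(z|u)\,\Lambda(u_0,f(z)).
$$

Sliding $f$ over $Z$ gives expected loss $\ell_{\mu_x}(f)$ per symbol. A minimizer of $\ell_\mu$ is the *kernel rule*

$$
f_\mu(z)\in\arg\min_a\sum_u\mu(u)\,W^w(z|u)\,\Lambda(u_0,a).\tag{1}
$$

Under *uniform corruption*, $W(z|x)=\rho\,\mathbf 1_{\{z=x\}}+(1-\rho)/K$ with $0<\rho<1$. The weights in (1) are then proportional to $e^{-\beta d_H(u,z)}$, where $d_H$ is the Hamming distance and $\beta=\log(1+\rho K/(1-\rho))$. This is the kernel of [6].

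The minimax regret is

$$
\mathrm{Reg}=\inf_{\hat X}\max_x\Big[\frac1n\sum_i\mathbb E\,\Lambda(x_i,\hat X_i(Z))-\min_f\ell_{\mu_x}(f)\Big].\tag{2}
$$

The denoiser $\hat X$ may be randomized and may use all of $Z$, but it never sees a clean patch. Constant signals show that $\mathrm{Reg}\ge0$.

**Noise compresses the kernel.** Let $C$ be the capacity of $W$. For $1<\alpha\le2$, its Rényi version is

$$
C_\alpha=\inf_\psi\max_x\frac1{\alpha-1}\log\sum_zW(z|x)^\alpha\psi(z)^{1-\alpha},
$$

where $\psi$ ranges over positive distributions on $\mathcal Z$. It satisfies $C_\alpha\le C+O(\alpha-1)$. A *dictionary* of size $M$ is the empirical distribution of a list of $M$ patches.

> **Proposition 1 (A small dictionary suffices).** For every signal $x$, every $M\ge1$ and every $1<\alpha\le2$, some dictionary $\nu$ of size $M$ satisfies
> $$\ell_{\mu_x}(f_\nu)\le\min_f\ell_{\mu_x}(f)+4\kappa\,\big(e^{wC_\alpha}/M\big)^{1-1/\alpha}.$$

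This is an application of soft covering [10, 11], with the exponent identified in [12]. There are at most $K^{wM}$ dictionaries of size $M$, so a good one can be selected from the noisy data when $M$ is somewhat smaller than $n$. The resulting window size cannot be improved.

> **Proposition 2 (Capacity sets the window).** Consider any sequence of groups and windows with $n\to\infty$.
>
> (i) If $(\log n-Cw)/\sqrt{\log n}\to+\infty$, then $\mathrm{Reg}\to0$. Moreover, for all $n$, $N$ and $1<\alpha\le2$,
> $$\mathrm{Reg}\le c_W\,w^{3/2}\big(e^{wC_\alpha}/n\big)^{\frac{\alpha-1}{3\alpha-2}},\tag{3}$$
> where $c_W$ depends only on $W$.
>
> (ii) If $\liminf Cw/\log n>1$, then $\liminf\mathrm{Reg}>0$.
>
> (iii) Suppose some capacity-achieving input $P$ has full support, and $\log\frac{W(Z|X)}{(PW)(Z)}$ has positive variance when $X\sim P$. Then the condition in (i) is also necessary for $\mathrm{Reg}\to0$.

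Both propositions are proved in Appendix A.

**Interpretation of the threshold.** The effective number of patches is $e^{Cw}$. When $n$ is much larger, the kernel generalizes, in the sense that a small subsample of patches predicts as well as all of them. When $n$ is much smaller, the kernel can memorize: it recognizes the position that a noisy window came from and copies the clean symbol. Hunt, Kamb and Ganguli [13] found a transition of this kind, at mutual information equal to the log of the dataset size, for Bayesian diffusion models with access to clean data. Proposition 2 concerns worst-case signals seen only through noise, and its converse covers every denoiser.

For uniform corruption and Hamming loss, the transition is complete. The regret jumps from $0$ to $(1-\rho)(K-1)/K$, the error rate of leaving $Z$ unchanged.

## 3 The exact cost of a window

We now turn to sample sizes far above the threshold. Let $W_z\in\mathbb R^{\mathcal X}$ be the $z$-th column of $W$. For an input distribution $P$ of full support, put

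$$
J_P=\sum_z\frac{W_zW_z^\top}{(PW)(z)},\qquad G(P)=\sum_z\sqrt{W_z^\top J_P^{-1}W_z},\qquad A=\sup_PG(P)^2.\tag{4}
$$

We write $\mathrm{Reg}(n,w)$ for the regret on the cycle $\mathbb Z_n$ with $N=\{-k,\dots,k\}$ and $w=2k+1$.

> **Proposition 3 (Growth of the regret).** For every group and window,
> $$\mathrm{Reg}\le4\kappa w\sqrt{A^w/n}.$$
> Conversely, for every $0<A'<A$ there are $R'$ and $w_0$ such that, for all odd $w\ge w_0$ and all $n\ge e^{R'w}$,
> $$\mathrm{Reg}(n,w)\ge\sqrt{(A')^w/n}.$$

The proof is in Appendix B. The best constant in the rate $c^k/\sqrt n$ is therefore $c=A$. For square $W$, it simplifies to $A=\max_P\big(\sum_z\sqrt{(PW)(z)}\big)^2$.

**A benchmark that also sees the noise.** The benchmark in (2) is tuned to $x$. The one in [1] is tuned to both $x$ and $Z$. It can only be stronger, so all our lower bounds apply to it. For square $W$, the upper bound of Proposition 3 also applies, with a larger prefactor (Appendix B.4). The gap between [1] and [3] thus closes under either convention for these channels. Proposition 2(i) is specific to (2), because a rule that knows $Z$ can fit the noise as soon as the noisy windows are distinct.

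Table 1 evaluates the constants for uniform corruption and for *masked corruption*, which keeps a symbol with probability $\rho$ and erases it otherwise. In the uniform case $A=K$. In the masked case $C=\rho\log K$ and $\sqrt A=1-\rho+\sqrt{\rho(\rho+K-1)}$.

| Corruption | $K$ | $\rho$ | $\lvert\mathcal Z\rvert$ | $A$ | $e^C$ | Window gain |
|---|---|---|---|---|---|---|
| Uniform | 2 | 0.8 | 2 | 2 | 1.44 | 1.88 |
| Uniform | 2 | 0.5 | 2 | 2 | 1.14 | 5.30 |
| Uniform | 4 | 0.5 | 4 | 4 | 1.37 | 4.43 |
| Masked | 2 | 0.5 | 3 | 1.87 | 1.41 | 3.17 |
| Masked | 4 | 0.5 | 5 | 3.32 | 2 | 2.32 |

*Table 1: The window gain $\log|\mathcal Z|/C$ compares the window of Proposition 2 with the one covered by the DUDE bound.*

## 4 Extension to intermediate sample sizes

Proposition 3 requires $R=(\log n)/w$ to be large. For uniform corruption we can follow the regret to smaller $R$, where the $n^{-1/2}$ law no longer holds. For $0\le p\le2$, define

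$$
\Psi(p)=\log\big(1+(K-1)\rho^p\big),\qquad t_p=\frac{(K-1)\rho^p}{1+(K-1)\rho^p},\qquad R_p=\Psi(p)+(2+p)\,t_p\log\frac1\rho .
$$

> **Proposition 4 (Uniform corruption).** Let $w\to\infty$ through odd values, with $(\log n)/w\to R\in[R_2,\infty)$. For every non-trivial loss,
> $$-\frac1w\log\mathrm{Reg}(n,w)\longrightarrow\max_{0\le p\le2}\frac{R-\Psi(p)}{2+p}.$$

The proof is in Appendix C. For $R\ge R_0$, the exponent is that of DUDE. Below $R_0$, its slope falls from $1/2$ to $1/4$. Since $\Psi(2)=C_2$, the dictionary bound (3) has the exact exponent at $R=R_2$. For $C<R<R_2$, (3) gives a positive exponent, but we do not determine the optimal one.

## 5 Conclusion

Viewing the sliding-window benchmark as a kernel over patches answers both parts of our question. The learnable window is set by the capacity $C$, and the growth of the regret by the constant $A$. Two problems remain. One is the exact exponent just above capacity. The other is computational: the denoiser of Proposition 2 maintains a weight for every dictionary, and we do not know whether the threshold can be reached in polynomial time.

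# Appendix

## A The kernel is learnable exactly up to capacity

We first reduce denoising to a covering problem (A.1) and solve it with dictionaries (A.2). We then show that larger windows memorize (A.3) and combine the bounds (A.4).

### A.1 A small cover gives small regret

We use the unbiased loss estimate and the reduction to prediction of [1, 14]. Let $z^b$ be the window $z$ with its centre replaced by $b$, and put

$$
\hat\Lambda_f(z)=\sum_xH(z_0,x)\sum_bW(b|x)\,\Lambda(x,f(z^b)).
$$

Then $|\hat\Lambda_f|\le\kappa$. Since $WH=I$, every signed measure $\mu$ satisfies

$$
\ell_\mu(f)=\sum_z(\mu W^w)(z)\,\hat\Lambda_f(z),\qquad\text{and hence}\qquad|\ell_\mu(f)|\le\kappa\|\mu W^w\|_1.\tag{5}
$$

Each translate of $N$ meets at most $w^2-w$ others. By greedy colouring, $\Gamma$ splits into at most $w^2$ *classes*, each with pairwise disjoint windows. Within a class, the noisy windows are independent. The class sizes $n_c$ satisfy $\sum_c\sqrt{n_c}\le w\sqrt n$.

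**Lemma 1 (Covering).** *Let $\mathcal C$ be a finite set of signed measures. Suppose every patch distribution $\mu$ has some $\nu\in\mathcal C$ with $\|(\mu-\nu)W^w\|_1\le\varepsilon$. Then this $\nu$ satisfies $\ell_\mu(f_\nu)\le\ell_\mu(f_\mu)+2\kappa\varepsilon$, and*

$$
\mathrm{Reg}\le2\kappa\varepsilon+\kappa w\sqrt{2\log|\mathcal C|/n}.
$$

*Proof.* By (5),
$$\ell_\mu(f_\nu)\le\ell_\nu(f_\nu)+\kappa\varepsilon\le\ell_\nu(f_\mu)+\kappa\varepsilon\le\ell_\mu(f_\mu)+2\kappa\varepsilon.$$

On any $T$ rounds of losses in $[0,1]$, exponential weights over $|\mathcal C|$ experts has total weighted loss within $\sqrt{(T/2)\log|\mathcal C|}$ of the best expert [15, Theorem 2.2]. Run it through each class, with experts $f_\nu$ and losses $\hat\Lambda_{f_\nu}(Z_{i+N})\in[-\kappa,\kappa]$. At position $i$, draw an expert from the current weights and apply it to $Z_{i+N}$.

These weights depend only on earlier windows of the class, so they are independent of $Z_{i+N}$. By (5), the true and estimated losses have the same expectation. The expected total loss therefore exceeds that of any fixed $f_\nu$ by at most $\sum_c\kappa\sqrt{2n_c\log|\mathcal C|}\le\kappa w\sqrt{2n\log|\mathcal C|}$. ∎

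### A.2 Dictionaries form a small cover

**Lemma 2 (Soft covering).** *Every patch distribution $\mu$ has a dictionary $\nu$ of size $M$ with $\|(\mu-\nu)W^w\|_1\le2(e^{wC_\alpha}/M)^{1-1/\alpha}$.*

*Proof.* Draw the patches $U_1,\dots,U_M$ independently from $\mu$. Fix $z$ and let $\xi_j=W^w(z|U_j)$. Symmetrization, monotonicity of $\ell^p$ norms and Jensen's inequality give

$$
\mathbb E\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\le2\,\mathbb E\Big(\sum_j\xi_j^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_j\xi_j^\alpha\Big)^{1/\alpha}\le2(M\,\mathbb E\xi_1^\alpha)^{1/\alpha}.
$$

For any positive distribution $\psi$, Hölder's inequality gives

$$
\sum_z\Big(\sum_u\mu(u)W^w(z|u)^\alpha\Big)^{1/\alpha}\le\Big(\sum_u\mu(u)\sum_zW^w(z|u)^\alpha\,\psi^w(z)^{1-\alpha}\Big)^{1/\alpha}.
$$

The inner sum on the right factorizes over sites, so the infimum over $\psi$ is at most $e^{wC_\alpha(1-1/\alpha)}$. The claimed bound thus holds in expectation, and hence for some draw. ∎

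Lemmas 1 and 2 prove Proposition 1. They also give, for every $M\ge1$,

$$
\mathrm{Reg}\le4\kappa\big(e^{wC_\alpha}/M\big)^{1-1/\alpha}+\kappa\sqrt{2w^3M\log K/n}.\tag{6}
$$

### A.3 Larger windows memorize

Fix $P$ of full support and let $q=PW$. Let $s:\mathcal Z\to\hat{\mathcal X}$ be a Bayes rule for a single symbol $X\sim P$. By non-triviality,

$$
\Delta:=\mathbb E\,\Lambda(X,s(Z))-\mathbb E\min_a\Lambda(X,a)>0.
$$

Define $\imath(u,z)=\sum_{j\in N\setminus\{0\}}\log\big(W(z_j|u_j)/q(z_j)\big)$.

**Lemma 3 (Memorization).** *Let the signal $X$ be i.i.d. with law $P$. For $t\ge0$, put $p_t=\mathbb P\big(\imath(X_N,Z_N)>\log n+t\big)$. Then*

$$
\mathrm{Reg}\ge(\Delta-e^{-t})\,p_t-3w^2n^{-1/3}.
$$

*Proof.* Averaged over $X$, no denoiser does better than $s$. We construct a better window rule, depending on $X$, by the threshold decoding of channel coding. Put $\tau=\log n+t$, and say that position $j$ *matches* $z$ if $\imath(X_{j+N},z)>\tau$. If exactly one position $j$ matches, the rule outputs the best reconstruction for $X_j$. Otherwise it outputs $s(z_0)$.

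Consider the window $Z_{i+N}$. The event that $i$ matches it has probability $p_t$ and is independent of $(X_i,Z_i)$. The rule therefore improves on $s$ by at least $\Delta p_t-\mathbb P(\text{some }j\ne i\text{ matches})$.

If $j+N$ and $i+N$ are disjoint, then $X_{j+N}$ and $Z_{i+N}$ are independent. A change of measure shows that $j$ matches with probability at most $e^{-\tau}p_t$. These positions contribute at most $e^{-t}p_t$ in total.

Fewer than $w^2$ positions $j\ne i$ remain. For each of them, the term of $\imath$ at offset $a$ involves the two distinct sites $j+a$ and $i+a$. It shares a site only with the terms at offsets $a\pm(j-i)$. The terms therefore split into three groups, each consisting of independent terms whose exponentials have mean one. A match requires some group to have sum above $\tau/3$. By Markov's inequality, this has probability at most $3e^{-\tau/3}\le3n^{-1/3}$. ∎

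### A.4 Proof of Proposition 2

*Part (i).* The capacity-achieving output distribution $\psi$ satisfies $D(W(\cdot|x)\|\psi)\le C$ for every $x$ [16, Theorem 4.5.1]. In particular it is positive. Rényi divergence from $\psi$ is smooth in $\alpha$, so $C_\alpha\le C+O(\alpha-1)$.

In (6), take $M=\lfloor n/\log^4n\rfloor$ and $\alpha=1+(\log n)^{-1/2}$. The hypothesis gives $w=O(\log n)$, so the second term vanishes. The first vanishes because

$$
(1-1/\alpha)(\log M-wC_\alpha)\ge\frac{\log n-Cw}{2\sqrt{\log n}}-O(1)\longrightarrow\infty .
$$

For (3), let $y=ne^{-wC_\alpha}$. If $y<1$, the bound follows from $\mathrm{Reg}\le1$. Otherwise take $M=\lceil e^{wC_\alpha}y^{\alpha/(3\alpha-2)}\rceil$ in (6).

*Part (ii).* Choose $P$ of full support whose mutual information $I(P)$ satisfies $\liminf I(P)w/\log n>1$. Shrinking the window cannot increase the regret, so we may assume $w\le2\log n/I(P)$. The law of large numbers gives $p_t\to1$ for every $t$. By Lemma 3, $\liminf\mathrm{Reg}\ge\Delta$.

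For uniform corruption and Hamming loss, we can take $P$ uniform. Then $\Delta=(1-\rho)(K-1)/K$, and the denoiser $\hat X=Z$ gives the matching upper bound.

*Part (iii).* If the condition fails, then $\log n\le Cw+O(\sqrt{\log n})$ along a subsequence. We may again assume $w\le2\log n/C$. Apply Lemma 3 with the given $P$ and $t=\log(2/\Delta)$. The central limit theorem keeps $p_t$ bounded away from zero. ∎

## B Proofs for the cost of a window

The upper bound uses a linear estimate of the noisy patch distribution (B.1). For the lower bound, we construct a source with exact ties (B.2) and perturb it (B.3). Section B.4 concludes.

### B.1 The upper bound

**Lemma 4 (A linear estimator).** *There is a matrix $T\in\mathbb R^{\mathcal Z\times\mathcal Z}$ with $WT=W$ such that, for every $w$ and every non-negative measure $\mu$ on $\mathcal X^w$,*

$$
\sum_z\Big(\sum_b(\mu W^w)(b)\,T^{\otimes w}(b,z)^2\Big)^{1/2}\le\sqrt{A^w\|\mu\|_1}.
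$$

*Proof.* Let $\Phi(P,T)=\sum_z\big(\sum_b(PW)(b)T(b,z)^2\big)^{1/2}$. This function is continuous, concave in $P$ on the compact simplex, and convex in $T$ on the affine set $\{WT=W\}$. Under these conditions, Sion's theorem [17] gives $\inf_T\max_P\Phi=\max_P\inf_T\Phi$. The infimum on the left is attained, since $\max_P\Phi\to\infty$ as $\|T\|\to\infty$.

For $P$ of full support, minimizing over the $z$-th column of $T$ is a weighted least-norm problem with squared value $W_z^\top J_P^{-1}W_z$. Hence $\inf_T\Phi(P,T)=G(P)$. The function $\inf_T\Phi$ is concave and non-negative, so its maximum equals its supremum over the interior, which is $\sqrt A$. By homogeneity, this proves the case $w=1$.

For general $w$, fix $z_1,\dots,z_{w-1}$ and apply the case $w=1$ to the sum over $z_w$. This produces a factor $\sqrt A$ and replaces $\mu$ by its marginal on the first $w-1$ sites. Induction completes the proof. ∎

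Split each class of Section A.1 into two parts using independent fair coins $\epsilon_i\in\{0,1\}$. With sums over the class, put

$$
\nu=\sum_i\epsilon_i\,\delta_{x_{i+N}},\qquad\hat q(z)=\sum_i(1-\epsilon_i)\,T^{\otimes w}(Z_{i+N},z).
$$

At the positions with $\epsilon_i=1$, apply a rule $\hat f$ that minimizes $\sum_z\hat q(z)\hat\Lambda_f(z)$. Given the coins and the other part, its expected total loss is $\ell_\nu(\hat f)$. By (5),

$$
\ell_\nu(\hat f)\le\ell_\nu(f_{\mu_x})+2\kappa\|\nu W^w-\hat q\|_1.
$$

Because $WT=W$, the difference $(\nu W^w-\hat q)(z)$ is a sum of independent terms of mean zero. The $i$-th term has second moment at most $\mathbb E\,T^{\otimes w}(Z_{i+N},z)^2$. Lemma 4 then gives $\mathbb E\|\nu W^w-\hat q\|_1\le\sqrt{A^wn_c}$.

Treat the other part symmetrically and sum over classes. The result is $\mathrm{Reg}\le4\kappa w\sqrt{A^w/n}$.

### B.2 A source with exact ties at every position

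As in [3, 8], the lower bound comes from ties between two reconstructions. There are two additional difficulties. The distribution $P$ that maximizes $G$ need not produce a tie. Also, a general denoiser can exploit positions and long-range dependence that a sliding window cannot see. The following source handles both.

Fix $P$ of full support, with $q$ and $s$ as in Section A.3. Constants below depend only on $W$, $\Lambda$ and $P$.

By non-triviality, $s$ is not a Bayes rule for some point mass $\delta_{x_*}$. Put $P_\lambda=(1-\lambda)P+\lambda\delta_{x_*}$. Optimality of $s$ under $P_\lambda$ is a finite system of affine inequalities in $\lambda$, so it holds exactly on an interval $[0,\lambda_*]$ with $\lambda_*<1$. One inequality is tight at $\lambda_*$ and fails beyond it. That is, for some $b_0\in\mathcal Z$ and $a_0\in\hat{\mathcal X}$, the vector

$$
\gamma(x)=W(b_0|x)\big[\Lambda(x,s(b_0))-\Lambda(x,a_0)\big]
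$$

satisfies

$$
\langle P,\gamma\rangle\le0,\qquad\langle P_{\lambda_*},\gamma\rangle=0,\qquad\gamma(x_*)>0.\tag{7}
$$

Let $b_*$ maximize $W(b|x_*)/q(b)$, with maximum $r$. Linear independence of the rows gives $r>1$. A *cell* is a word of length $m$ with law

$$
\pi=(1-\eta)P^m+\eta\,\delta_{(x_*,\dots,x_*)},\qquad\text{where}\qquad\frac{\eta}{1-\eta}\,r^{m-1}=\frac{\lambda_*}{1-\lambda_*}.
$$

In particular, $\pi\ge(1-\lambda_*)P^m$.

**Lemma 5 (Ties).** *Given the noisy symbols at the other positions of its cell, a clean symbol has law $P_\lambda$ with $\lambda\le\lambda_*$. If those symbols all equal $b_*$, then $\lambda=\lambda_*$.*

*Proof.* Bayes' rule gives $\frac\lambda{1-\lambda}=\frac\eta{1-\eta}\prod_j\frac{W(z_j|x_*)}{q(z_j)}$, where the product runs over the other $m-1$ positions. ∎

On a concatenation of independent cells, $s$ is therefore optimal among all denoisers. It ties with $a_0$ whenever $b_0$ is surrounded by $m-1$ copies of $b_*$ on each side, wherever the cell boundaries lie.

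### B.3 Perturbing the ties

The singular value decomposition of the matrix $P(x)^{1/2}W(z|x)q(z)^{-1/2}$ gives

$$
W(z|x)=q(z)\sum_{i=1}^K\sigma_i\,\phi_i(x)\,e_i(z).\tag{8}
$$

Here $\sigma_i>0$, the $\phi_i$ are orthonormal in $L^2(P)$, and the $e_i$ are orthonormal in $L^2(q)$. For $I\in[K]^v$, let $\sigma_I$, $\phi_I$ and $e_I$ be the corresponding products over $v$ sites. For non-empty $\mathcal I\subseteq[K]^v$, define

$$
S_{\mathcal I}=\sum_zq^v(z)\Big(\sum_{I\in\mathcal I}e_I(z)^2\Big)^{1/2},\qquad V_{\mathcal I}=\max_u\sum_{I\in\mathcal I}\frac{\phi_I(u)^2}{\sigma_I^2}.
$$

The product structure gives $S_{\mathcal I}\ge e^{-O(v)}$ and $V_{\mathcal I}\le e^{O(v)}$.

**Lemma 6 (Hidden perturbation).** *For every large odd $w$ there is $v\le w$, with $v=w-O(\sqrt w)$, such that the following holds. For every non-empty $\mathcal I\subseteq[K]^v$ and every $n\ge\max(2w,V_{\mathcal I})$,*

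$$
\mathrm{Reg}(n,w)\ge e^{-w^{2/3}}\,\frac{S_{\mathcal I}}{\sqrt n}-\frac{3w}n.
$$

The proof has four steps:

- (a) We add a small random perturbation to blocks of cells.
- (b) A window rule that knows the perturbation improves on $s$.
- (c) A universal denoiser improves on $s$ only to the extent that it can predict the perturbation.
- (d) The data reveal very little about the perturbation.

*Proof. Step (a).* Let $m$ be the largest odd integer at most $\sqrt w$. Let $L$ be the largest odd integer with $w':=Lm\le w$. A *block* consists of $w'$ positions of three kinds:

- three *marked* positions, namely the first, the central and the last;
- $m-1$ *guards* immediately on each side of the centre;
- the remaining $v=w'-2m-1$ positions, which form the *context*.

Let $\zeta$ be the product measure with factor $\delta_{x_*}-P$ at each marked position and factor $P$ at each guard. Put $c_0=\frac12P(x_*)^3(1-\lambda_*)^L=e^{-O(\sqrt w)}$. Fix a smooth odd function $\chi$ with $|\chi|\le c_0$, $0\le\chi'\le1$, and $\chi(y)=y$ for $|y|\le c_0/2$.

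Let $g=(g_I)_{I\in\mathcal I}$ be a standard Gaussian vector, and set

$$
\theta^2=\frac{e^{-w^{2/3}}}n,\qquad\xi_g=\theta\sum_{I\in\mathcal I}g_I\frac{\phi_I}{\sigma_I},\qquad\nu_g=\chi(\xi_g)\,P^v,\qquad h_g=\nu_gW^v.
$$

The law of a block is

$$
B_g=\pi^{\otimes L}+\zeta\otimes\nu_g.
$$

We have $|\delta_{x_*}-P|\le P/P(x_*)$, and $\zeta$ has total mass zero. Hence $B_g$ is a probability distribution, and

$$
B_g\ge\tfrac12(1-\lambda_*)^LP^{w'}.\tag{9}
$$

Given $g$, form the signal from $\lfloor n/w'\rfloor$ independent blocks, and pad it with a fixed symbol.

*Step (b).* Define a rule on windows of length $w'$ as follows. It outputs $a_0$ when the centre shows $b_0$, the guards and both ends show $b_*$, and $h_g$ is positive at the observed context. Otherwise it outputs $s(z_0)$.

Consider a window that avoids the padding and is not aligned with a block. It consists of a proper suffix of one block and a proper prefix of the next. Each piece omits a marked end, and summing over that end cancels the perturbation. The window therefore has its unperturbed law. By Lemma 5 and (7), the rule gains exactly zero over $s$ there.

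In an aligned window, the term $\pi^{\otimes L}$ again contributes zero. The perturbation contributes a gain of $c_1\sum_zh_g(z)^+$, where

$$
c_1=\langle\delta_{x_*}-P,\gamma\rangle\,(r-1)^2\,q(b_*)^{2m}\ge e^{-O(\sqrt w)}.
$$

There are at least $n/(2w)$ aligned windows, and at most $2w$ windows meet the padding. Since $h_{-g}=-h_g$, the benchmark improves on $s$, on average, by at least

$$
\frac{c_1}{4w}\,\mathbb E\|h_g\|_1-\frac{2w}n.\tag{10}
$$

*Step (c).* Fix a denoiser and a block. Let $Y$ be the noisy symbols outside this block. Condition on $Y$ and on the denoiser's randomness. The block then has law $\pi^{\otimes L}+\zeta\otimes\mathbb E[\nu_g|Y]$, and each reconstruction inside it is a function of the noisy block.

The gain over $s$ is linear in this law. By Lemma 5, the first term contributes at most zero. To the second we apply (5), with the position being reconstructed as the centre. Each marked factor has output $\ell^1$ norm at most $2$, so this term contributes at most $16\kappa\|\mathbb E[h_g|Y]\|_1$. Including the padding, the denoiser improves on $s$ by at most

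$$
16\kappa\,\mathbb E\big\|\mathbb E[h_g|Y]\big\|_1+\frac wn.\tag{11}
$$

*Step (d).* By (8), without the cutoff $\chi$ the function $h_g$ would equal

$$
\tilde h_g=\theta\,q^v\sum_{I\in\mathcal I}g_Ie_I,\qquad\text{for which}\qquad\mathbb E\|\tilde h_g\|_1=\sqrt{2/\pi}\;\theta S_{\mathcal I}.
$$

Let $F$ be the event that $\max_u|\xi_g(u)|>c_0/2$. Each $\xi_g(u)$ has variance at most $\theta^2V_{\mathcal I}\le e^{-w^{2/3}}$. For large $w$, it follows that $\mathbb P(F)\le2K^v\exp(-c_0^2e^{w^{2/3}}/8)\le e^{-w^2}$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\|h_g-\tilde h_g\|_1\le\theta\sqrt{V_{\mathcal I}\,\mathbb P(F)}\le\theta S_{\mathcal I}\,e^{-w^2/3}.\tag{12}
$$

We bound what $Y$ reveals by an argument of van Trees type. Fix a unit vector $a\in\mathbb R^{\mathcal I}$, and let $\partial_a$ denote the derivative in $g$ along $a$. Outside $F$, orthonormality gives $\sum_z(\partial_ah_g(z))^2/q^v(z)=\theta^2$. On $F$, the Cauchy–Schwarz inequality bounds this sum by $\sum_uP^v(u)(\partial_a\xi_g(u))^2\le\theta^2V_{\mathcal I}$.

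Each marked position contributes a factor $\sum_b(W(b|x_*)-q(b))^2/q(b)\le r$. By (9), the Fisher information of one noisy block along $a$ is therefore at most $2r^3(1-\lambda_*)^{-L}\theta^2(1+V_{\mathcal I}\mathbf 1_F)$. Fisher information adds over independent blocks, so the score $U=\partial_a\log\mathbb P(Y|g)$ satisfies

$$
\mathbb EU^2\le n\theta^2e^{O(\sqrt w)}=e^{-w^{2/3}+O(\sqrt w)}.
$$

Let $\hat g=\mathbb E[\langle a,g\rangle|Y]$. Gaussian integration by parts gives

$$
\mathbb E\hat g^2=\mathbb E[\langle a,g\rangle\hat g]=\mathbb E\big[\partial_a\mathbb E[\hat g|g]\big]=\mathbb E[\hat gU].
$$

Hence $\mathbb E\hat g^2\le\mathbb EU^2$. For each $z$, apply this with $a$ proportional to $(e_I(z))_{I\in\mathcal I}$. Summing over $z$ yields

$$
\mathbb E\big\|\mathbb E[\tilde h_g|Y]\big\|_1\le\theta S_{\mathcal I}\,e^{-w^{2/3}/2+O(\sqrt w)}.\tag{13}
$$

The regret is at least (10) minus (11). By (12) and (13), this difference is at least $\theta S_{\mathcal I}e^{-O(\sqrt w)}-3w/n$. Substituting the value of $\theta$ proves the lemma. ∎

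### B.4 Completing Proposition 3

Equation (8) gives $J_P=\sum_i\sigma_i^2\phi_i\phi_i^\top$ and $W_z=q(z)\sum_i\sigma_ie_i(z)\phi_i$. Since the $\phi_i$ form a basis,

$$
G(P)=\sum_zq(z)\Big(\sum_ie_i(z)^2\Big)^{1/2}.\tag{14}
$$

Choose $P$ with $G(P)^2>A'$, and take $\mathcal I=[K]^v$ in Lemma 6. Then $S_{\mathcal I}=G(P)^v$, so $e^{-w^{2/3}}S_{\mathcal I}\ge2(A')^{w/2}$ for large $w$. If $R'$ is large enough, $n\ge e^{R'w}$ implies both $n\ge\max(2w,V_{\mathcal I})$ and $3w/\sqrt n\le(A')^{w/2}$. This proves the lower bound. ∎

**Special channels.** If $W$ is square, the constraint $WT=W$ forces $T=I$, so $G(P)=\sum_z\sqrt{(PW)(z)}$.

For masked corruption, $G$ is concave and symmetric in $P$, so the uniform distribution maximizes it. The $e_i$ span the constants together with the mean-zero functions that vanish at the mask. Thus $\sum_ie_i(z)^2$ equals $1$ at the mask and $1+(K-1)/\rho$ elsewhere. Equation (14) then gives the value stated in Section 3.

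**The benchmark that sees the noise.** Let $W$ be square, and put $Q(z,a)=\sum_i\mathbf 1_{\{Z_{i+N}=z\}}\Lambda(x_i,a)$. The two benchmarks are $\frac1n\sum_z\min_a\mathbb EQ(z,a)$ and $\frac1n\sum_z\mathbb E\min_aQ(z,a)$. Splitting into classes gives $\operatorname{Var}Q(z,a)\le w^2n\,(\mu_xW^w)(z)$. By Lemma 4 with $T=I$, the benchmarks differ by at most

$$
\frac1n\sum_{z,a}\sqrt{\operatorname{Var}Q(z,a)}\le|\hat{\mathcal X}|\,w\sqrt{A^w/n}.
$$

## C Proofs for uniform corruption

Take $P$ uniform in (8). We may then choose $e_i=\phi_i$, with $\phi_1=1$, $\sigma_1=1$, and $\sigma_i=\rho$ for $i\ge2$. The *level* of an index $I$ is its number of non-constant factors. Since $\sum_{i\ge2}\phi_i(x)^2=K-1$, every $u\in\mathcal X^v$ satisfies

$$
\sum_{I\text{ of level }j}\phi_I(u)^2=\binom vj(K-1)^j=:d_j,\tag{15}
$$

which is also the number of indices of level $j$.

### C.1 The upper bound

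We store the coefficients that survive the noise well, and use a dictionary for the rest. This combination of quantization and sampling is familiar from entropy estimates for convex hulls.

Write $\hat\mu(I)=\sum_u\mu(u)\phi_I(u)$ for $I\in[K]^w$. By (8) and the Cauchy–Schwarz inequality,

$$
\|(\mu-\nu)W^w\|_1^2\le\sum_I\sigma_I^2\big(\hat\mu(I)-\hat\nu(I)\big)^2.\tag{16}
$$

Fix $p\in[0,2]$, and note that $\sum_I\sigma_I^p=e^{w\Psi(p)}$. Put

$$
\varepsilon=\big(e^{w\Psi(p)}/n\big)^{1/(2+p)},\qquad M=\lceil e^{w\Psi(p)}\varepsilon^{-p}\rceil.
$$

We may assume $\varepsilon\le1$, in which case $M\le2n\varepsilon^2$.

At most $M$ indices have $\sigma_I>\varepsilon$. For these, define $\hat\nu(I)$ by rounding $\hat\mu(I)\in[-K^{w/2},K^{w/2}]$ to a multiple of $\varepsilon K^{-w/2}$. They contribute at most $\varepsilon^2$ to (16).

For the remaining indices, use the coefficients of a dictionary of $M$ independent draws from $\mu$. These indices form a union of levels. By (15), their expected contribution is at most

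$$
\frac1M\sum_{\sigma_I\le\varepsilon}\sigma_I^2\le\frac{\varepsilon^{2-p}e^{w\Psi(p)}}M\le\varepsilon^2.
$$

We obtain a cover of radius $\sqrt2\,\varepsilon$ with $\log|\mathcal C|\le M\big(2w\log K+\log(5/\varepsilon)\big)$. Lemma 1 gives

$$
\mathrm{Reg}=O\Big(w\sqrt{w+\log n}\,\big(e^{w\Psi(p)}/n\big)^{1/(2+p)}\Big).\tag{17}
$$

### C.2 The matching lower bound

Let $\mathsf h(t)=-t\log t-(1-t)\log(1-t)+t\log(K-1)$. Direct substitution gives

$$
\mathsf h(t_p)=\Psi(p)+p\,t_p\log\frac1\rho,\qquad R_p=\mathsf h(t_p)+2t_p\log\frac1\rho.
$$

The function $\mathsf h(t)+2t\log(1/\rho)$ is strictly increasing on $[0,1-1/K]$. Hence $R_p$ increases continuously from $R_2$ to $R_0$ as $p$ decreases from $2$ to $0$. If $R\le R_0$, choose $p$ with $R_p=R$. Otherwise choose $p=0$. In both cases,

$$
\frac{R-\mathsf h(t_p)}2=\frac{R-\Psi(p)}{2+p}.\tag{18}
$$

Fix $0<t<t_p$, and apply Lemma 6 to the indices of level $j=\lfloor tv\rfloor$. By (15), $S_{\mathcal I}=\sqrt{d_j}$ and $V_{\mathcal I}=d_j\rho^{-2j}$, where $d_j=e^{w\mathsf h(t)+o(w)}$. Since $t<t_p$ and $R\ge R_p$, we have $V_{\mathcal I}\le n$ for large $w$. The term $3w/n$ is negligible, and therefore

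$$
\mathrm{Reg}(n,w)\ge e^{-w(R-\mathsf h(t))/2-o(w)}.
$$

Let $t\uparrow t_p$. By (18), this matches (17) at the chosen $p$. Since (17) holds for every $p\in[0,2]$, the chosen $p$ attains the maximum in Proposition 4. ∎
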